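# Bending Brown's rays: a complete admissibility test for priors given by exp–log formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown's sphere test and ray test leave the admissibility of some generalized Bayes estimators of a normal mean undecided. Roshka has shown that this undecided zone contains admissible and inadmissible members. We ask which parts of it can be reached by a prior that is given by a formula. Call a prior *tame* if it is built from algebraic operations, inequalities, exp, log and restricted analytic functions, with any number of hyperparameters integrated out. (A) Outside a ball and up to constants, a tame prior is radial along a family of asymptotically straight curves. (B) For a tame prior $F$, the estimator $\delta_F$ is admissible if and only if $\int^\infty r\,dr/F(B_r)=\infty$, and if and only if the sphere test fires. No bounded drift, symmetry, smoothness, doubling or Poincaré inequality is assumed. In the inadmissible case the curves give a formula for an improved estimator. (C) The zone contains rational priors in every dimension $m\ge2$, but all its tame members are inadmissible and have non-doubling marginals. A formula with a single sine reaches the admissible side.

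## 1. Introduction

We observe $X\sim N_m(\theta,I_m)$, $m\ge2$, and estimate $\theta$ with squared error loss. A *prior* is a nonzero Borel measure $F$ whose marginal $f^*=\varphi*F$ is finite everywhere, $\varphi$ being the standard normal density. Its posterior mean is
$$\delta_F(x)=x+\nabla\log f^*(x).$$
When the drift $\nabla\log f^*$ is bounded, Brown [4] proved that $\delta_F$ is admissible exactly when $(\mathbb R^m,f^*dx)$ is parabolic. He supplied a sufficient condition for each verdict, one using averages over spheres and one using integrals along rays.

Roshka [22] calls the set of priors that meet neither condition *Brown's undecided zone* and exhibits three of its members. One is a logarithmic product. The other two have doubling marginals and are assembled, scale by scale, from infinitely many circles. One of these two is admissible although its mass grows like $r^3$. The priors of statistical practice, by contrast, are finite formulas or integrals of finite formulas. Which of these phenomena can such a prior display?

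We take "formula" to mean a function definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. A prior is *tame* if it is comparable to the image of a definable density under a definable map (Section 2.3). Horseshoe and spike-and-slab priors are tame. So are singular value shrinkage priors, hierarchical priors with an unknown covariance matrix, and surface measures of algebraic varieties. There are three results.

- **(A)** *Tame priors are radial along bent rays* (Theorem 3.1). Outside a ball, $F$ is comparable to the image of a product measure $s(r)\,dr\,du$ under a map $\gamma$ with $|\gamma(r,u)|=r$. The velocity of each curve $\gamma(\cdot,u)$ converges to a unit vector.

- **(B)** *The mass of balls decides admissibility* (Theorem 4.1). For every tame prior,
$$\delta_F\ \text{is admissible}\iff\int^\infty\frac{r\,dr}{F(B_r)}=\infty .$$
The same condition characterizes parabolicity and the firing of the sphere test. When it fails, $\delta_F$ is improved by shrinking along the bent rays.

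- **(C)** *The tame part of the zone is one-sided* (Section 5). It is nonempty in every dimension $m\ge2$. Its members are inadmissible and their marginals are not doubling, so neither circle prior of [22] has a tame counterpart. Statement (B) fails if one unrestricted sine is allowed.

Earlier complete integral tests rest on symmetry or on geometric regularity. Brown [4, Thm. 6.3.1] treats spherically symmetric priors with bounded drift. Maruyama and Strawderman [17] give a direct proof for a family of scale mixtures. Roshka [22, Thm. 3.1] treats doubling–Poincaré marginals with bounded drift. In potential theory, the converse of the volume test is known under doubling, reverse doubling and a Poincaré inequality on concentric balls [2, Thm. 5.5], and Pinsky [19] gives a test for horn-shaped domains.

The sufficient condition of Brown and Hwang [5] is stated in terms of the prior, like ours, but it requires a flatness hypothesis in addition to slow growth. For non-symmetric priors the drift bound is a real obstacle. It has to be verified case by case in [1], and it is the step left open in [18]. Theorem 4.1 replaces all these hypotheses by one that can be read off the expression for the prior.

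*Organization.* Section 2 collects the known tests and the facts about definable functions that we use. Sections 3, 4 and 5 prove (A), (B) and (C). Section 6 discusses the limits of the method. Appendix A proves a lemma on primitives.

## 2. Preliminaries

### 2.1. Notation

Let $B_r$ be the open ball of radius $r$ about the origin. Put
$$M(r)=F(B_r),\qquad \mu=f^*dx,\qquad V(r)=\mu(B_r),$$
and let $\bar f(r)$ be the mean of $f^*$ on the sphere of radius $r$. The risk $\operatorname{Risk}(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$ may be infinite. The letter $Z$ denotes a standard normal vector.

For functions or measures, $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The image of a measure $\nu$ under $\Phi$ is $\Phi_\#\nu$.

The space $(\mathbb R^m,\mu)$ is *parabolic* if $\inf\int|\nabla j|^2d\mu=0$, the infimum being over compactly supported Lipschitz $j$ with $j\ge1$ on $B_1$. The *sphere test fires* if $\int_1^\infty dr/(r^{m-1}\bar f(r))=\infty$. The *ray test fires* if $\int_1^\infty dr/(r^{m-1}f^*(r\omega))$ is bounded on a set of directions $\omega$ of positive measure. A test that does not fire is *silent*.

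### 2.2. The known tests

**Theorem 2.1** (Brown; Roshka). *Let $F$ be a prior.*

(a) [4, Thms. 4.3.1, 5.1.1] *If $(\mathbb R^m,\mu)$ is parabolic and the drift is bounded, then $\delta_F$ is admissible.*

(b) [4, Thm. 6.4.3] *If the sphere test fires, then $(\mathbb R^m,\mu)$ is parabolic.*

(c) [4, Thm. 6.4.4] *If the ray test fires, then $\delta_F$ is inadmissible.*

(d) [22, Cor. 2.5] *If $\int^\infty r\,dr/V(r)=\infty$, then the sphere test fires.*

(e) [22, Lemma 2.3] *If $F=w\,d\theta$ with $\log w$ Lipschitz, then $f^*\asymp w$ and the drift is bounded.*

Parts (a), (c) and (e) are needed only for the examples of Section 5.

### 2.3. Tame priors

Let $\mathbb R_{\mathrm{an}}$ be the real field expanded by the restrictions to $[-1,1]^n$ of functions analytic near that cube. Let $\mathbb R_{\mathrm{an,exp}}$ be its expansion by exp. *Definable* means definable in $\mathbb R_{\mathrm{an,exp}}$ with real parameters. Semialgebraic functions, log and real powers are definable. So are compositions, inverses, derivatives, one-sided limits and suprema of definable functions.

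This structure is o-minimal [10]. We use three standard consequences [9].

- **(O1)** A definable function of one variable is $C^1$ and monotone on each interval of the complement of a finite set.
- **(O2)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- **(O3)** Given finitely many definable functions on $\mathbb R^n$, there are finitely many disjoint connected open definable sets, covering $\mathbb R^n$ up to a null set, on each of which every one of the functions is $C^1$ and of constant sign.

A measure on $\mathbb R^m$ is **tame** if it is comparable to $\Phi_\#(w\,dz)$ for some $n\ge1$ and some definable $w:\mathbb R^n\to[0,\infty)$ and $\Phi:\mathbb R^n\to\mathbb R^m$.

A projection $\Phi$ integrates out hyperparameters, and a constant $\Phi$ gives a point mass. Products of tame measures are tame. So are finite sums: pad the domains with unit cubes to a common dimension and stack them along one more coordinate. By $C^1$ cell decomposition and the area formula, the surface measure of a definable submanifold is tame.

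Integrals of definable functions need not be definable. We need them only up to constants, and for that the following parametric form of Rosenlicht's asymptotic integration [21] suffices. It is proved in Appendix A. For subanalytic integrands there is an exact theory [6, 7].

**Lemma 2.2** (primitives). *For every definable $f:\mathbb R^k\times\mathbb R\to[0,\infty)$ there is a definable $P:\mathbb R^k\times\mathbb R\to\mathbb R$ such that, for each $x$ and all but finitely many $y$,*
$$\tfrac12f(x,y)\le\partial_yP(x,y)\le2f(x,y).$$

With it we can carry out the Rosenblatt–Knothe rearrangement [20, 14] definably.

**Lemma 2.3** (rearrangement). *Let $w:\mathbb R^k\times\mathbb R^n\to[0,\infty)$ be definable. There are definable maps $s:\mathbb R^k\to[0,\infty)$ and $T:\mathbb R^k\times(0,1)^n\to\mathbb R^n$ such that*
$$2^{-n}w(x,z)\,dz\ \le\ T(x,\cdot)_\#\bigl(s(x)\,du\bigr)\ \le\ 2^nw(x,z)\,dz$$
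*for every $x$ with $\int w(x,z)\,dz<\infty$.*

*Proof.* Let $n=1$ and take $P$ from Lemma 2.2 with $f=w$. By (O1), for each $x$ there are finitely many points near which $P(x,\cdot)$ fails to be $C^1$ with derivative between $w/2$ and $2w$. By (O2) their number is bounded independently of $x$. Hence
$$W(x,y)=\int_{-\infty}^y\partial_tP(x,t)\,dt\in[0,\infty]$$
is a sum of boundedly many differences of one-sided limits of $P$, and it is definable. Put $s(x)=W(x,\infty)$ if this is finite and $s(x)=0$ otherwise. Put $T(x,u)=\inf\{y:W(x,y)\ge us(x)\}$ if $s(x)>0$ and $T(x,u)=0$ otherwise. When $\int w(x,y)\,dy<\infty$, this quantile map carries $s(x)\,du$ to $\partial_yP\,dy$.

For $n>1$ write $z=(z',y)$. The case $n=1$, with parameters $(x,z')$, gives $s_1(x,z')$ and $T_1(x,z',u_n)$. Suppose $\int w(x,z)\,dz<\infty$. Then the inner integral is finite for almost every $z'$. So the image of $s_1\,dz'\,du_n$ under $(z',u_n)\mapsto(z',T_1)$ lies between $\frac12w\,dz$ and $2w\,dz$, and in particular $\int s_1\,dz'<\infty$. Apply the induction hypothesis to $s_1$ to obtain $s$ and $T'$, and set
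$$T(x,u',u_n)=\bigl(T'(x,u'),\,T_1(x,T'(x,u'),u_n)\bigr).\qquad\square$$

## 3. Tame priors are radial along bent rays

A spherically symmetric prior carries the same radial profile on every ray. A tame prior does so too, once the rays are allowed to bend.

**Theorem 3.1** (bent rays). *Let $F$ be a locally finite tame measure on $\mathbb R^m$. There are $R>0$, $n\ge1$ and definable maps $s:(R,\infty)\to[0,\infty)$ and $\gamma:(R,\infty)\times(0,1)^n\to\mathbb R^m$ such that:*

(a) $|\gamma(r,u)|=r$;

(b) *the restriction of $F$ to $\{|\theta|>R\}$ is comparable to $\gamma_\#(s(r)\,dr\,du)$;*

(c) *for every $u$, the curve $\gamma(\cdot,u)$ is $C^1$ for large $r$, and $\partial_r\gamma(r,u)$ converges to a unit vector as $r\to\infty$.*

*Proof.* We may assume $F=\Phi_\#(w\,dz)$ with $z\in\mathbb R^n$. Put $\rho=|\Phi|$.

*Step 1: the radius as a coordinate.* By (O3), up to a null set, $\mathbb R^n$ is a finite disjoint union of open definable sets on each of which $\rho$ is $C^1$ and either is constant or has a nowhere vanishing partial derivative $\partial_i\rho$. Choose $R$ larger than all the constant values. The sets of the first kind then contribute nothing to $\{|\theta|>R\}$.

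On a set of the second kind, the map $z\mapsto(\rho(z),(z_l)_{l\ne i})$ is a local diffeomorphism. Its fibres are discrete subsets of lines, so they have bounded cardinality by (O2). Ordering each fibre by $z_i$ splits the set into finitely many definable pieces on which the map is injective. Passing to their interiors loses a null set. We obtain open definable sets $O_1,\dots,O_N$ and definable diffeomorphisms $\Lambda_i:O_i\to\Lambda_i(O_i)$ with first coordinate $\rho$.

For $(r,\zeta)\in\Lambda_i(O_i)$ and $t\in(i-1,i)$ put
$$\tilde w(r,\zeta,t)=w(\Lambda_i^{-1}(r,\zeta))\,|\det D\Lambda_i^{-1}(r,\zeta)|,\qquad \Psi(r,\zeta,t)=\Phi(\Lambda_i^{-1}(r,\zeta)).$$
Elsewhere put $\tilde w=0$ and $\Psi=re_1$. Then $|\Psi|=r$ for $r>R$, and by the change of variables formula $F=\Psi_\#(\tilde w\,dr\,d\zeta\,dt)$ on $\{|\theta|>R\}$.

*Step 2: rearrangement on each sphere.* Since $F$ is locally finite, $\int\tilde w\,d\zeta\,dt<\infty$ for almost every $r>R$. Apply Lemma 2.3 to $\tilde w$ with parameter $r$, and set $\gamma(r,u)=\Psi(r,T(r,u))$. This gives (a) and (b).

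*Step 3: the curves straighten.* Fix $u$ and write $\gamma(r,u)=r\eta(r)$. By (O1), $\eta$ is eventually $C^1$ and converges to a unit vector $\omega$. Each coordinate of $r\eta'(r)$ is definable, so it has a limit in $[-\infty,\infty]$. A nonzero limit would make $\eta$ unbounded. Hence $\partial_r\gamma=\eta+r\eta'\to\omega$. $\square$

Step 2 takes no care to match neighbouring spheres. Definability does the matching, through Step 3. The limiting directions may form a null set, and then straight rays can miss the bent ones (Proposition 5.2).

**Lemma 3.2** (the radial profile). *Let $F$ be a tame prior and let $s$ be as in Theorem 3.1.*

(i) *If $\int^\infty r\,dr/M(r)=\infty$, then $M(r)=O(r^3)$.*

(ii) *If $\int^\infty r\,dr/M(r)<\infty$, then $s$ is eventually positive, continuous and nondecreasing, and $\int^\infty dr/s(r)<\infty$.*

*Proof.* For large $r$ we have $M(r)\asymp1+\int_R^rs$. By (O1), either $s\le r^2$ eventually or $s>r^2$ eventually. In the second case $M\gtrsim r^3$ and the integral converges. This proves (i).

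In (ii), $s$ cannot be bounded at infinity, since then $M=O(r)$. By (O1) it is therefore eventually continuous and increases to infinity. Hence $M(r)\lesssim rs(r)$, that is, $1/s\lesssim r/M$. $\square$

## 4. The mass of balls decides

**Theorem 4.1** (the complete test). *For a tame prior $F$ the following are equivalent:*

(i) *$\delta_F$ is admissible;*

(ii) *$(\mathbb R^m,f^*dx)$ is parabolic;*

(iii) *Brown's sphere test fires;*

(iv) $\displaystyle\int^\infty\frac{r\,dr}{F(B_r)}=\infty$.

The drift of a tame prior is often unbounded, so both statistical implications are proved directly.

### 4.1. Small mass

This half does not use tameness. It is Blyth's method [3], combined with the comparison of two independent posterior draws that underlies Eaton's criterion [11].

**Proposition 4.2.** *Let $F$ be any prior for which $M(r)$ grows at most polynomially and $\int^\infty r\,dr/M(r)=\infty$. Then $\delta_F$ is admissible.*

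*Proof.* Fix a ball $B$ with $F(B)>0$. Let $j:\mathbb R^m\to[0,1]$ be Lipschitz, compactly supported and equal to $1$ on $B$. Put $G=j^2F$, $g^*=\varphi*G$ and
$$\Delta(j)=\int|\delta_G-\delta_F|^2g^*\,dx .$$

*Step 1: it suffices to make $\Delta(j)$ small.* The measure $G$ is finite, and every estimator $\delta$ satisfies
$$\int\operatorname{Risk}(\theta,\delta)\,dG=\int\operatorname{Risk}(\theta,\delta_G)\,dG+\int|\delta-\delta_G|^2g^*dx .$$
The first term on the right is at most $mG(\mathbb R^m)$. If the risk of $\delta$ is at most that of $\delta_F$, it follows that $\int|\delta-\delta_G|^2g^*\le\Delta(j)$. Hence
$$\int|\delta-\delta_F|^2\,\bigl(\varphi*(1_BF)\bigr)\,dx\le4\Delta(j).$$
If $\inf_j\Delta(j)=0$, then $\delta=\delta_F$ almost everywhere, and $\delta_F$ is admissible.

*Step 2: a bound without derivatives of $F$.* Let $E_x$ denote expectation over independent draws $\theta,\theta'$ from the posterior of $F$ at $x$. Write $j=j(\theta)$ and $j'=j(\theta')$. Then $g^*=f^*E_xj^2$ and
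$$\delta_G-\delta_F=\frac{E_x[(\theta-\theta')(j-j')(j+j')]}{2E_xj^2}.$$
Since $E_x(j+j')^2\le4E_xj^2$, the Cauchy–Schwarz inequality gives
$$\Delta(j)\le\int E_x\bigl[|\theta-\theta'|^2(j-j')^2\bigr]f^*(x)\,dx .$$
By symmetry we may restrict to $|\theta'-x|\le|\theta-x|$ at the cost of a factor $2$. There $|\theta-\theta'|\le2|\theta-x|$. Let $L(\theta,t)$ be the Lipschitz constant of $j$ on the closed ball of radius $t$ about $\theta$. Integrating out $\theta'$ and writing $x=\theta+Z$, we get
$$\Delta(j)\le32\int E\bigl[|Z|^4L(\theta,2|Z|)^2\bigr]\,F(d\theta).\tag{1}$$

*Step 3: the choice of $j$.* Take integers $b>a$ with $B\subset B_{2^a}$, and put
$$q_k=\frac{4^k}{M(2^{k+3})},\qquad Q=\sum_{k=a}^bq_k .$$
By hypothesis $Q\to\infty$ as $b\to\infty$. Let $j$ be radial, equal to $1$ on $B_{2^a}$, and decreasing linearly in $|\theta|$ by $q_k/Q$ across the shell $2^k\le|\theta|\le2^{k+1}$ for $a\le k\le b$. It vanishes beyond these shells, and $L\le2^{-a}$ everywhere.

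If $|Z|\le|\theta|/4$, the ball of radius $2|Z|$ about $\theta$ can meet shell $k$ only when $|\theta|\le2^{k+2}$. In that case
$$L(\theta,2|Z|)^2\le\sum_{k=a}^b\frac{q_k^2}{4^kQ^2}\,1\{|\theta|<2^{k+3}\},$$
and the $F$-integral of the right side is $1/Q$. Thus (1) yields
$$\Delta(j)\le\frac{32E|Z|^4}{Q}+32\cdot4^{-a}\int E\bigl[|Z|^4;\ |Z|>|\theta|/4\bigr]F(d\theta).$$
The last integral is finite by polynomial growth. Let $b\to\infty$ and then $a\to\infty$. $\square$

### 4.2. Large mass

Let $F$ be a tame prior with $\int^\infty r\,dr/M(r)<\infty$. Take $s$ and $\gamma$ from Theorem 3.1, and choose $\kappa$ with $\gamma_\#(s\,dr\,du)\le\kappa F$.

As $R_1\to\infty$, the definable sets
$$U=\{u:\ \gamma(\cdot,u)\text{ is }C^1\text{ with }|\partial_r\gamma|\le2\text{ on }[R_1,\infty)\}$$
increase to $(0,1)^n$, by Theorem 3.1(c). Fix $R_1>R$ so large that $U$ has positive measure and the conclusions of Lemma 3.2(ii) hold on $[R_1,\infty)$. Define
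$$\sigma(r)=\min(s(r),r^2),\qquad a(r)=\Bigl(\int_r^\infty\frac{dt}{\sigma(t)}\Bigr)^{-1},$$
$$J(x)=\int_U\int_{R_1}^\infty a(r)\,\partial_r\gamma(r,u)\,\varphi\bigl(x-\gamma(r,u)\bigr)\,dr\,du .$$
The function $a$ solves the Riccati equation $a'=a^2/\sigma$, which DasGupta and Strawderman [8] used for spherically symmetric priors. Here it is solved along each bent ray in the parameter space, and the resulting flow is smoothed by $\varphi$. For flows as certificates of transience see [16].

**Proposition 4.3** (shrinking along bent rays). *The estimator*
$$\delta=\delta_F-\frac{J}{4\kappa f^*}$$
*satisfies $\operatorname{Risk}(\theta,\delta)\le\operatorname{Risk}(\theta,\delta_F)$ for all $\theta$, strictly wherever the right side is finite. The estimator $\delta_F$ is inadmissible, and $(\mathbb R^m,\mu)$ is not parabolic.*

*Proof.* We have $0<a(r)\le r$, $a'(r)\le r^2/\sigma(R_1)$ and $|\gamma|=r$. So the integrals below converge locally uniformly in $x$, and $J$ is smooth. Since $\partial_r\gamma\cdot\nabla\varphi(x-\gamma)=-\partial_r[\varphi(x-\gamma)]$, integration by parts in $r$ gives
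$$\operatorname{div}J(x)=\int_U\Bigl[a(R_1)\,\varphi(x-\gamma(R_1,u))+\int_{R_1}^\infty\frac{a^2}{\sigma}\,\varphi(x-\gamma)\,dr\Bigr]du>0 .$$
By the Cauchy–Schwarz inequality,
$$|J|^2\le4\iint\frac{a^2}{\sigma}\,\varphi(x-\gamma)\,dr\,du\cdot\iint\sigma\,\varphi(x-\gamma)\,dr\,du\le4\kappa f^*\operatorname{div}J .$$
Put $g=-J/(4\kappa f^*)$ and $h=\operatorname{div}J/(4\kappa f^*)$. We have shown that
$$h>0,\qquad|g|^2\le h,\qquad\operatorname{div}(f^*g)=-hf^*.\tag{2}$$

The loss of $\delta=\delta_F+g$ minus the loss of $\delta_F$ is
$$\ell=|g|^2+2g\cdot\nabla\log f^*+2g\cdot(X-\theta).$$
For $\chi\in C_c^\infty$, Stein's integration by parts and (2) give
$$E_\theta[\chi^2\ell]=E_\theta\bigl[\chi^2(|g|^2-2h)+4\chi\nabla\chi\cdot g\bigr]\le-\tfrac12E_\theta[\chi^2h]+8E_\theta|\nabla\chi|^2 .$$
Let $\chi\ge0$ increase to $1$ with $\sup|\nabla\chi|\to0$. By monotone convergence,
$$\operatorname{Risk}(\theta,\delta)+\tfrac12E_\theta h\le\operatorname{Risk}(\theta,\delta_F).$$
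So $\delta$ dominates $\delta_F$ unless the risk of $\delta_F$ is identically infinite. In that case $X$ dominates $\delta_F$.

Finally, for compactly supported Lipschitz $j$, (2) gives
$$\int j^2h\,d\mu=2\int j\,\nabla j\cdot g\,d\mu\le2\Bigl(\int|\nabla j|^2d\mu\Bigr)^{1/2}\Bigl(\int j^2h\,d\mu\Bigr)^{1/2}.$$
If $j\ge1$ on $B_1$, then $\int|\nabla j|^2d\mu\ge\frac14\int_{B_1}h\,d\mu>0$. $\square$

*Proof of Theorem 4.1.* If (iv) fails, then (i) and (ii) fail by Proposition 4.3, and (iii) fails by Theorem 2.1(b).

If (iv) holds, then $M(r)=O(r^3)$ by Lemma 3.2, and (i) follows from Proposition 4.2. Moreover, for large $r$,
$$V(r)=\int \Pr(|\theta+Z|<r)\,F(d\theta)\le M(2r)+\int \Pr(|Z|\ge|\theta|/2)\,F(d\theta)\lesssim M(2r).$$
So $\int^\infty r\,dr/V(r)=\infty$. Theorem 2.1(d) gives (iii), and Theorem 2.1(b) gives (ii). $\square$

### 4.3. Consequences

**Corollary 4.4.**

(a) *If $F_1,\dots,F_k$ are tame priors, the product estimator $(\delta_{F_1},\dots,\delta_{F_k})$ is admissible if and only if $\int^\infty r\,dr/\prod_iF_i(B_r)=\infty$.*

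(b) *If a prior $F$ is tame with $w$ and $\Phi$ semialgebraic, then $F(B_r)\asymp r^\lambda(\log r)^k$ for some rational $\lambda\ge0$ and integer $k\ge0$. The estimator $\delta_F$ is inadmissible if and only if $\lambda>2$, or $\lambda=2$ and $k\ge2$.*

*Proof.* (a) The product prior is tame, and its mass on $B_r$ lies between $\prod_iF_i(B_{r/\sqrt k})$ and $\prod_iF_i(B_r)$.

(b) Up to constants, $F(B_r)$ is the volume of the semialgebraic set $\{(z,t):|\Phi(z)|<r,\ 0<t<w(z)\}$. By [7] this volume is a polynomial in globally subanalytic functions of $r$ and their logarithms. Puiseux expansion at infinity gives the stated growth, and Theorem 4.1 gives the verdict. $\square$

Part (a) decides the product problem of Johnstone and Lalley [13] for tame factors of any dimensions.

Komaki [15] showed that non-parabolicity of the Fisher manifold allows an asymptotic improvement on the Jeffreys prior in prediction. The parallel with Brown's theorem is drawn in [22, App. A]. For definable curved normal models the two dichotomies coincide.

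**Corollary 4.5** (curved models). *Let $\Theta\subset\mathbb R^m$ be a connected definable smooth submanifold without boundary that is closed as a subset. Let $F$ be its surface measure, which is the Jeffreys prior of the model $N_m(\theta,I_m)$, $\theta\in\Theta$. The following are equivalent:*

(i) *$\delta_F$ is admissible among $\mathbb R^m$-valued estimators for the parameter set $\Theta$;*

(ii) *$\Theta$ is parabolic in the induced metric, which is the Fisher metric;*

(iii) $\int^\infty r\,dr/\operatorname{vol}(\Theta\cap B_r)=\infty$.

*Proof.* By the Cauchy–Crofton formula and uniform finiteness, $F(B_r)=O(r^{\dim\Theta})$. So $F$ is a tame prior. The proof of Proposition 4.2 uses the risk only on the support of $F$, and the proof of Proposition 4.3 works for any parameter set. Hence (i) and (iii) are equivalent.

Parabolicity of $\Theta$ means that its compact sets have zero capacity [12, Thm. 5.1]. Under (iii), the functions $j$ in Step 3 of Proposition 4.2 satisfy $\int|\nabla j|^2dF\le1/Q\to0$. This gives (ii).

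Suppose (iii) fails. For almost every $u\in U$, the curve $\gamma(\cdot,u)$ lies in $\Theta$ for almost every $r\ge R_1$, hence for every such $r$ by continuity. If $j\in C_c^\infty(\Theta)$ and $j\ge1$ on $\Theta\cap\bar B_{R_1}$, then
$$1\le\Bigl(2\int_{R_1}^\infty|\nabla j|(\gamma)\,dr\Bigr)^2\le4\int_{R_1}^\infty\frac{dr}{s}\cdot\int_{R_1}^\infty|\nabla j|^2(\gamma)\,s\,dr .$$
Integrating over $U$ bounds $\int|\nabla j|^2dF$ below by a positive constant. So (ii) fails. $\square$

For example, the paraboloid $\theta_{d+1}=\theta_1^2+\dots+\theta_d^2$ has volume growth $r^{(d+1)/2}$. Its Jeffreys estimator is admissible exactly when $d\le3$.

## 5. The tame part of the zone is one-sided

### 5.1. What a formula cannot do

**Theorem 5.1.** *If a tame prior lies in Brown's undecided zone, then $\delta_F$ is inadmissible and $f^*dx$ is not doubling.*

*Proof.* The sphere test is silent, so $\delta_F$ is inadmissible by Theorem 4.1. Also $\int^\infty r\,dr/V(r)<\infty$ by Theorem 2.1(d). Suppose that $\mu$ is doubling. We show that the ray test fires.

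Lemma 2.3, applied to $\varphi(x-\Phi(z))w(z)$, gives a definable $v\asymp f^*$. Applied to $v(x)1\{|x|<r\}$, it gives a definable $\tilde V\asymp V$. For $c>0$ put
$$A_c=\{x\ne0:\ v(x)<c\,\tilde V(|x|)\,|x|^{-m}\}.$$
Each ray is eventually inside $A_c$ or eventually outside it. On a ray of the second kind, $r^{m-1}f^*(r\omega)\gtrsim V(r)/r$ for large $r$, so the ray integral is finite. If such rays have positive measure for some $c$, then the ray integrals are bounded on a subset of positive measure, and we are done.

Suppose instead that, for every $c$, almost every ray is eventually inside $A_c$. Then for each $c$ and all large $r$ the set
$$E_0=[1,2]^m\cap r^{-1}A_c$$
has volume at least $\frac12$. For $1\le i\le m$ let $E_i=\{y:\ y+[0,\varepsilon]e_i\subset E_{i-1}\}$. These sets form definable families in $(c,r,\varepsilon)$. By (O2) they meet each axis-parallel line in at most $N$ components, with $N$ independent of the parameters. So $E_{i-1}\setminus E_i$ has volume at most $N\varepsilon$.

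For $\varepsilon=1/(4mN)$ the set $E_m$ is nonempty. Hence $A_c\cap[r,2r]^m$ contains a cube $S$ of side $\varepsilon r$. The definition of $A_c$ gives $\mu(S)\le C_1c\,V(2\sqrt m\,r)$, while doubling gives $\mu(S)\ge C_2V(2\sqrt m\,r)$. The positive constants $C_1,C_2$ do not depend on $c$ or $r$. For small $c$ this is a contradiction. $\square$

Both circle priors of [22, Thm. 4.1, Prop. 5.2] lie in the zone and have doubling marginals. These marginals are therefore not even comparable to the marginal of a tame prior.

### 5.2. Algebraic members of the zone

The logarithmic product of [22, Prop. 5.3] is tame. The logarithm is not needed to enter the zone.

**Proposition 5.2.** *Let*
$$w_1(\theta)=\frac{1+\theta_1^2}{(1+\theta_2^2+\dots+\theta_m^2)^m},\qquad w_2(\theta)=\frac{1+|\theta|^2}{\prod_{i=1}^m\sqrt{1+\theta_i^2}}.$$
*The prior $w_1\,d\theta$ lies in the zone for every $m\ge2$. The prior $w_2\,d\theta$ is admissible for $m=2$ and lies in the zone for every $m\ge3$.*

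*Proof.* Both logarithms are Lipschitz, so $f^*\asymp w_i$. Integration over $[-r,r]^m$ gives $M(r)\asymp r^3$ for $w_1$ and $M(r)\asymp r^2(\log r)^{m-1}$ for $w_2$. By Theorem 4.1, $w_2$ is admissible for $m=2$, and the sphere test is silent in the remaining cases.

On each ray off the coordinate hyperplanes, $w_1\asymp r^{2-2m}$ and $w_2\asymp r^{2-m}$. The ray integrals diverge, so the ray test is silent. $\square$

For $m\ge3$, the density $w_2$ is comparable on almost every ray to Stein's harmonic prior, which is admissible. Its extra mass lies along curves such as $(t,t^{u_2},\dots,t^{u_m})$, $0<u_i<1$, all of which have the same limiting direction.

### 5.3. One sine reaches the other side

The next example realizes the walls of [22, Prop. 5.2] on ellipsoids, in closed form.

**Proposition 5.3.** *Let $q=1+|\theta|^2+3\theta_m^2$ and*
$$w_3=q^{(3-m)/2}\bigl(\sin^2(\log q)+q^{-1}\bigr).$$
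*For every $m\ge2$, the prior $F=w_3\,d\theta$ has $F(B_r)\asymp r^3$, lies in the zone, and has an admissible estimator.*

*Proof.* Since $|\nabla q|\lesssim q^{1/2}$ and $2|\sin\log q|\,q^{-1/2}\le\sin^2(\log q)+q^{-1}$, the function $\log w_3$ is Lipschitz. So $f^*\asymp w_3$ and the drift is bounded.

Up to $o(1)$, the mean of $\sin^2(\log q)$ on the sphere of radius $r$ is the mean over $\omega$ of $\sin^2(2\log r+\log(1+3\omega_m^2))$. This is a positive continuous periodic function of $\log r$. Hence $r^{m-1}\bar f(r)\asymp r^2$, the sphere test is silent, and $F(B_r)\asymp r^3$.

Let $j=k(\log q)$, with $k$ constant on $[0,1]$. Then
$$\int|\nabla j|^2w_3\,d\theta\lesssim\int_1^\infty k'(t)^2\,e^{t/2}(\sin^2t+e^{-t})\,dt .$$
On $I_n=[n\pi,\,n\pi+e^{-n\pi/2}]$, the weight in this integral is $O(|I_n|)$. Let $k$ fall from $1$ to $0$, linearly by $1/N$ across each of $I_1,\dots,I_N$, and be constant between these intervals. The energy is $O(1/N)$, so the space is parabolic. By Theorem 2.1(a) the estimator is admissible, and by Theorem 2.1(c) the ray test is silent. $\square$

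**Table 1.** Members of the undecided zone.

| Prior | Tame | $F(B_r)$ | $\delta_F$ |
|---|---|---|---|
| $w_1$, $m\ge2$ | yes | $r^3$ | inadmissible |
| $w_2$, $m\ge3$ | yes | $r^2\log^{m-1}r$ | inadmissible |
| logarithmic product [22] | yes | $r^2\log^2r$ | inadmissible |
| scattered circles [22] | no | $r^3$ | inadmissible |
| circles on walls [22] | no | $r^3$ | admissible |
| $w_3$, $m\ge2$ | no | $r^3$ | admissible |

## 6. Discussion

For a tame prior, admissibility depends on how much mass lies within distance $r$ and not on where that mass is placed. In the admissible examples of Table 1, the mass is cut off from infinity by walls at infinitely many scales. Theorem 3.1 shows that a definable density cannot build such walls, even after hyperparameters are integrated out. Roshka [22, §7] asks whether parabolicity can be decided across the zone by an explicit exhaustion. Among tame priors, concentric balls always suffice.

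Two questions are left open. First, the proof of Theorem 4.1 uses more than o-minimality only in Lemma 2.2, and we do not know whether the theorem holds in every o-minimal structure. Second, we do not claim that the estimator of Proposition 4.3 is admissible. It is natural to ask whether every inadmissible tame prior is dominated by an admissible tame one.

## Appendix A. Primitives up to a factor two

We use two results of van den Dries, Macintyre and Marker [10, §§3–4]. Here $v$ is the valuation of an ordered field whose valuation ring consists of the elements bounded in absolute value by an integer.

- **(D1)** On each piece of a finite definable partition, a definable function is a finite composition of exp, log and functions definable in $\mathbb R_{\mathrm{an}}$.
- **(D2)** Let $K\subset K\langle e\rangle$ be models of the theory of $\mathbb R_{\mathrm{an}}$, the second generated over the first by one element. Then $v(K\langle e\rangle^\times)$ is the divisible hull of $v(K(e)^\times)$. In particular, $\dim_{\mathbb Q}\bigl(v(K\langle e\rangle^\times)/v(K^\times)\bigr)\le1$.

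The proof adapts Rosenlicht's argument for Hardy fields of finite rank [21]. The parameters are placed in the field of constants.

*Proof of Lemma 2.2.* Let $\mathcal N$ be an elementary extension of $\mathbb R_{\mathrm{an,exp}}$, and let $(x,y)\in\mathcal N^k\times\mathcal N$. Put
$$C=\{h(x):h\text{ definable}\},\qquad H=\{g(x,y):g\text{ definable}\}.$$
By definable choice, $C\subset H$ are elementary substructures of $\mathcal N$. In Steps 1–4 we assume $y\notin C$ and $f(x,y)\ne0$. We find a definable $g$ with $f/2\le\partial_yg\le2f$ at $(x,y)$.

*Step 1: a derivation.* By o-minimality, a $C$-definable property of $y$ holds on an open interval $I\ni y$ of $\mathcal N$ with endpoints in $C\cup\{\pm\infty\}$. Such an interval meets $C$. Therefore $g(x,y)'=\partial_yg(x,y)$ is a well-defined derivation of $H$, and its kernel is $C$.

Write $a\preceq b$ if $|a|\le n|b|$ for some integer $n$. Write $a\approx b$ if $a\preceq b\preceq a$, and $a\prec b$ if $b\preceq a$ fails. Call $b\in H^\times$ *old* if $b\approx c$ for some $c\in C^\times$, and *new* otherwise.

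*Step 2: bounded elements vary slowly.* We claim that, for $b,q\in H$,
$$b\text{ new and }q\preceq1\quad\Longrightarrow\quad q'\prec b'/b.\tag{3}$$
Otherwise $0<|b'/b|\le n|q'|$ and $|q|\le n$ for some integer $n$. Regard $b$ and $q$ as functions of the last variable. The inequalities hold on an interval $I$ as in Step 1, on which both functions are $C^1$ and $q'$ has constant sign. For $t\in I\cap C$, the mean value theorem applied to $nq\pm\log|b|$ gives
$$\bigl|\log|b(y)|-\log|b(t)|\bigr|\le n|q(y)-q(t)|\le2n^2 .$$
Thus $b(y)\approx b(t)\in C^\times$, a contradiction.

*Step 3: a differential field of finite rank.* Write $f=f(x,y)$ as a composition, as in (D1). Let $e_1,\dots,e_l$ be the successive values of exp and log that occur in it. Put $K_0=C\langle y\rangle$ and $K_i=K_{i-1}\langle e_i\rangle$, the closures being taken under functions definable in $\mathbb R_{\mathrm{an}}$. Then $f\in K:=K_l$.

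Each $K_i$ is closed under the derivation. Indeed $y'=1$, and $e_i'$ is $t'e_i$ or $t'/t$ for some $t\in K_{i-1}$. So, inductively, the generators of $K_i$ have derivatives in $K_i$. A minimal generating subtuple $e$ is independent over $C$. Hence every element of $K_i$ has the form $A(e)$, with $A$ definable over $C$ in the language of $\mathbb R_{\mathrm{an}}$ and $C^1$ near $e$. The chain rule gives $A(e)'\in K_i$.

By (D2), $v(K^\times)/v(C^\times)$ has finite dimension over $\mathbb Q$. So any infinite sequence in $K^\times$ has a nontrivial finite product of integer powers that is old.

*Step 4: the iteration.* Put $Dg=g'/f$. Suppose that $Dg$ is old for some $g\in H\setminus C$. Dividing $g$ by an element of $C$ gives $Dg\approx1$. Dividing further by the standard part of $Dg$ gives $\frac12<Dg<2$, as required.

Assume, for a contradiction, that $Dg$ is new for every $g\in H\setminus C$. Define
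$$W_0=y,\qquad W_{i+1}=\frac{W_i}{DW_i}.$$
If $W_i\in K\setminus C$, then $1/W_{i+1}=D\log|W_i|$ is new. So the sequence is well defined, lies in $K$, and consists of new elements for $i\ge1$. Also $W_i/W_{i+1}=DW_i$ is new, so $W_i\not\approx W_{i+1}$.

We claim that $W_i\prec W_{i+1}$ for $i\ge2$. If not, $q=W_{i+1}/W_i\prec1$. Since $W_{i+1}\not\approx W_{i+2}$,
$$Dq=q\Bigl(\frac1{W_{i+2}}-\frac1{W_{i+1}}\Bigr)\succeq\frac q{W_{i+1}}=\frac1{W_i}=\frac{DW_{i-1}}{W_{i-1}} .$$
This contradicts (3) and proves the claim.

By Step 3 there is a finite product $\Pi=\prod_{i\ge p}W_i^{n_i}$, with $p\ge1$ and $n_p\ne0$, of the form $cq$ with $c\in C^\times$ and $q\approx1$. By the claim,
$$\frac{D\Pi}{\Pi}=\sum_{i\ge p}\frac{n_i}{W_{i+1}}\approx\frac1{W_{p+1}}=\frac{DW_p}{W_p}.$$
But $D\Pi/\Pi\approx Dq\prec DW_p/W_p$ by (3). This contradiction completes the step.

*Step 5: compactness.* For definable $g$, let $X_g$ be the set where $\partial_yg$ exists and lies between $f/2$ and $2f$. The choice $g=0$ covers the zero set of $f$. By Steps 1–4, the sets $X_g$ and the graphs of the definable functions $y=h(x)$ cover $\mathcal N^{k+1}$, for every $\mathcal N$. By the compactness theorem, finitely many sets $X_{g_1},\dots,X_{g_N}$ and finitely many graphs cover $\mathbb R^{k+1}$.

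Put $P=g_i$ on $X_{g_i}\setminus\bigcup_{i'<i}X_{g_{i'}}$ and $P=0$ elsewhere. For fixed $x$, each of these pieces is a finite union of points and intervals. So all but finitely many $y$ are interior to one of the first $N$ pieces, and there $\partial_yP=\partial_yg_i$. $\square$
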